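# Dwell times for noise-robust realization of switched linear systems from Markov parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a switched linear system must dwell in its discrete states to be realizable from Markov parameters corrupted by amplitude-bounded noise. The discrete states have order $n$, poles of modulus at most $\rho<1$, well-conditioned Gramians in a common basis, and separated matrices $[C\;D]$. First, suppose that every segment outlasts, by at least one sample, the peak group delay of the all-pass function built from the active poles. Then an algorithm recovers the switching sequence, the discrete states, and their common basis under inverse-polynomial noise. Second, this dwell time is optimal up to $O(\sqrt{n\log n})$ for every such single-input/single-output set of discrete states. If each state is visited once and one visit falls short by a larger amount $\Delta$, then noise of size $e^{-c\Delta^2/n}$ hides a constant change in its transfer function. Third, under a minimum dwell time $\alpha n$ with $\alpha>1$, the worst-case noise margin for recovering the whole model is $e^{-2nJ(\alpha)+o(n)}$. The function $J$ is explicit, and it is positive exactly when $\alpha<(1+\rho)/(1-\rho)$.

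## 1. Introduction

A switched linear system (SLS) jumps between finitely many linear time-invariant (LTI) submodels, called discrete states. When an SLS is built from data, the submodels and the switches are unknown, and submodels estimated separately come in unrelated bases. Many methods therefore assume a minimum dwell time.

Bencherki, Türkay, and Akçay [1] solved this realization problem from doubly indexed Markov parameters. For order $n$, their dwell times range from $2n+1$ for locating switches to about $9n$ for estimating discrete states, with about $11n$ and $13n$ on the first and last segments. They showed that their estimates converge as the noise amplitude $\varepsilon$ tends to zero. We ask how small $\varepsilon$ must be, for any algorithm, as a function of the dwell time.

### 1.1. Related work

Oymak and Ozay [2] bounded the error of the Ho–Kalman algorithm [3] in terms of the $n$th singular value of a Hankel matrix. The same quantity is used in [1] to explain which discrete states are hard to learn. Sun, Li, and Mo [4] showed that it decays superpolynomially in $n$ for stable systems with real poles and few inputs or outputs. Bakshi, Liu, Moitra, and Yau [5] proved lower bounds for LTI systems that are nearly unobservable at every horizon. Our assumptions exclude these obstructions.

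Like [5], we perturb $B$ along a weakly observable direction. Here that direction becomes visible after the segment ends, and the difficulty is to hide it across the switches. Our threshold is similar in spirit to Moitra's threshold for super-resolution [6]. Aligning bases with data that straddle a switch is an idea used in [7] and [1].

We need estimates for powers of contractions with a given spectral radius. This extremal problem is due to Pták [8], who solved it for the $n$th power. The estimates serve only as tools here, and we prove them by standard methods of potential theory [9].

### 1.2. Motivation and results

The dwell times in [1] depend on $n$ alone. A signal, however, can take much longer than $n$ samples to cross a system of order $n$. If $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$ in the open unit disc, define its *group delay* and *peak group delay* by

$$
\mathcal T_A(\phi)=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{\mathrm i\phi}-\lambda_i|^2},\qquad \mathcal T(A)=\max_\phi\mathcal T_A(\phi).
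$$

If $|\lambda_i|\le\rho$ for all $i$, then $n\le\mathcal T(A)\le\tau n$, where

$$\tau=\frac{1+\rho}{1-\rho}.$$

We show that, for well-conditioned and separated discrete states, $\mathcal T(A)+1$ samples per visit suffice under inverse-polynomial noise. For single-input/single-output (SISO) discrete states, no substantially shorter dwell time works for all switching sequences. We also find the exact worst-case exponent below $\tau n$.

Two consequences concern [1]. With segments of about $13n$ samples and $\rho>6/7$, every algorithm needs exponentially small noise in the worst case. An algorithm that reads only lags up to $4n$, as that of [1] does, has the same weakness for $\rho>1/3$, however long the segments are.

### 1.3. Organization of the paper

Section 2 states the problem, and Section 3 estimates finite-horizon Gramians. Section 4 presents the algorithm. Sections 5 and 6 prove lower bounds for the discrete states and for their common basis. Section 7 combines the results, Section 8 evaluates them numerically, and Section 9 concludes.

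## 2. Problem formulation

Consider

$$
x(k+1)=A(k)x(k)+B(k)u(k),\qquad y(k)=C(k)x(k)+D(k)u(k),\qquad 1\le k\le N,
$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k)\in\mathbb R^p$. The matrices at time $k$ form the discrete state $\mathcal P_{\varphi(k)}$, where $\mathcal P_j=(A_j,B_j,C_j,D_j)$, $1\le j\le\sigma$, and $\sigma\ge2$. All discrete states occur, and they are numbered in order of first appearance.

The segments of $\varphi$ are $[k_i,k_{i+1})$, with $k_0=1$ and lengths $\delta_i$. We put $\delta_*=\min_i\delta_i$, including the first and last segments.

Let $\Phi(k,\ell)=A(k-1)\cdots A(\ell)$, with $\Phi(k,k)=I$. The Markov parameters are $h(k,k)=D(k)$ and $h(k,\ell)=C(k)\Phi(k,\ell+1)B(\ell)$ for $k>\ell$. We call $k-\ell$ the lag. The data satisfy

$$
\|\tilde h(k,\ell)-h(k,\ell)\|_F\le\varepsilon,\qquad 1\le\ell\le k\le N. \tag{1}
$$

Unmarked norms are spectral. For a discrete state $\mathcal P$ and $d\le\infty$, let $\mathcal O_d$ have block rows $CA^i$ and $\mathcal R_d$ have block columns $A^iB$, for $0\le i<d$. Write $T\cdot\mathcal P=(TAT^{-1},TB,CT^{-1},D)$. Fix $0<\rho<1$, $\kappa\ge1$, and $0<\gamma\le1$.

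**Assumption 2.1.** Each $A_j$ has spectral radius at most $\rho$. The Gramians $W_o=\mathcal O_\infty^T\mathcal O_\infty$ and $W_c=\mathcal R_\infty\mathcal R_\infty^T$ of each discrete state lie between $\kappa^{-1}I$ and $\kappa I$.

**Assumption 2.2.** For $a\ne b$, $\;\|[C_a-C_b\;\;D_a-D_b]\|\ge\gamma$.

Denote this class by $\mathcal S(\rho,\kappa,\gamma)$. The first assumption places all Hankel singular values in $[\kappa^{-1},\kappa]$. The second quantifies the first switch detectability condition in [1, Assumption 6.1].

Let $G_j(z)=D_j+zC_j(I-zA_j)^{-1}B_j$ and $\Gamma_{ba}=\mathcal O_\infty(\mathcal P_b)\mathcal R_\infty(\mathcal P_a)$. The operator $\Gamma_{ba}$ maps inputs before a switch from $a$ to $b$ to outputs after it. We measure estimates by

$$
e_{\rm state}=\max_j\|\hat G_j-G_j\|_{H_\infty},\qquad e_{\rm basis}=\max_{a,b}\|\hat\Gamma_{ba}-\Gamma_{ba}\|.
$$

The first error is invariant under a separate similarity for each discrete state. The second is invariant under a common similarity.

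**Problem 2.1.** Find the *noise margin* $\varepsilon^*(n,\delta)$. This is the supremum of the $\varepsilon$ for which some estimator returns $\varphi$ exactly and achieves $e_{\rm state},e_{\rm basis}\le1/2$. It must do so for every $N$, every SLS in $\mathcal S(\rho,\kappa,\gamma)$ with $\delta_*\ge\delta$, and all data satisfying (1).

## 3. Finite-horizon Gramians

For $\alpha\ge1$, define

$$
J(\alpha)=\sup_{t>0}\,\bigl[\operatorname{arsinh}(\tau t)-\alpha\operatorname{arsinh}t\bigr].
$$

Elementary calculus gives $J(1)=\log\tau$, $J(\alpha)=0$ for $\alpha\ge\tau$, and

$$
J(\alpha)=\operatorname{artanh}\xi-\alpha\operatorname{artanh}\frac{\xi}{\alpha}>0,\qquad \xi=\sqrt{\frac{\tau^2-\alpha^2}{\tau^2-1}},\qquad 1<\alpha<\tau. \tag{2}
$$

We use von Neumann's inequality [10]: if $\|A\|\le1$ and $f$ is a polynomial, then $\|f(A)\|\le\max_{|z|=1}|f(z)|$.

**Lemma 3.1.** *Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and spectral radius at most $\rho$, and let $d\ge n$. Then*

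$$1-\|A^d\|^2\ge(3\tau n)^{-8}e^{-2nJ(d/n)}.$$

*If $d\ge\mathcal T(A)$, the exponential factor can be omitted.*

*Proof.* Suppose that $\mu$ is a nonnegative atomless measure of mass $d-n$ on the unit circle, and that the values of

$$
U(z)=\sum_i\log|1-\lambda_iz|+\int\log|1-\zeta z|\,d\mu(\zeta),\qquad |z|<1,
$$

lie in an interval of length $\Omega$. Cut the circle into $d-n$ arcs of mass one and choose a point $\zeta_j$ in each. Put $r=1-1/(\tau n)$ and $P(z)=\prod_i(z-\lambda_i)\prod_j(z-r\zeta_j)$. For $|z|=1$,

$$
\bigl|\log|P(\bar z)|-U(rz)\bigr|\le\frac{n(1-r)\rho}{1-\rho}+2\log\frac{1+r}{1-r}\le\frac12+2\log(2\tau n).
$$

The second term in the middle is the total variation of $\zeta\mapsto\log|1-r\zeta z|$. Thus the extreme values $P_-\le P_+$ of $|P|$ on the circle satisfy $(P_-/P_+)^2\ge(3\tau n)^{-8}e^{-2\Omega}$.

Let $P^*(z)=z^d\overline{P(1/\bar z)}$ and $f=z^d-PP^*/P_+^2$. Then $f(A)=A^d$, and $|f|=1-|P|^2/P_+^2$ on the circle. By von Neumann's inequality,

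$$1-\|A^d\|^2\ge(3\tau n)^{-8}e^{-2\Omega}.$$

It remains to choose $\mu$. If $d\ge\mathcal T(A)$, take $d\mu=(d-\mathcal T_A(\phi))\,d\phi/2\pi$. Poisson's formula gives $U=0$. If $d=n$, take $\mu=0$, which gives $\Omega=n\log\tau$.

In the remaining case, $1<\alpha=d/n<\tau$. Put $a=1/\tau$ and $b_x=\sqrt{x^2+t^2}$, and choose $t>0$ so that $b_1=\alpha b_a$. Let $\omega_x$ be the law of $(1-\mathrm iy)/(1+\mathrm iy)$, where $y=\operatorname{sgn}(s)\sqrt{t^2+s^2}$ and $s$ has the Cauchy density $b_x/(\pi(s^2+b_x^2))$. Comparing densities shows that $\nu=\alpha\omega_1-\omega_a$ is nonnegative. Its mass is $\alpha-1$.

Write a point of the circle as $z=(1-\mathrm iy_0)/(1+\mathrm iy_0)$, and put $c=\sqrt{\max(t^2-y_0^2,0)}$. By symmetry and Poisson's formula for a half-plane,

$$
\mathbb E\log|y-y_0|=\tfrac12\mathbb E\log|s^2+t^2-y_0^2|=\log\Bigl|\sqrt{y_0^2-t^2}+\mathrm ib_x\Bigr|,
$$

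with the root in the closed upper half-plane. Hence

$$
\int\log|z-\zeta|\,d\omega_x(\zeta)=\frac12\log\frac{x^2+y_0^2}{1+y_0^2}+\operatorname{artanh}\frac c{b_x}+\text{const}.
$$

The first term on the right is zero for $x=1$. For $x=a$ it equals $\log|z-\rho|$ up to a constant. Therefore $V(z)=\log|1-\rho z|+\int\log|1-\zeta z|\,d\nu(\zeta)$ has boundary values

$$\text{const}-\Bigl[\operatorname{artanh}\frac c{b_a}-\alpha\operatorname{artanh}\frac c{\alpha b_a}\Bigr].$$

As $c$ runs over $[0,t]$, the bracket increases from $0$ to $\operatorname{arsinh}(\tau t)-\alpha\operatorname{arsinh}t\le J(\alpha)$. Since $V$ is the Poisson integral of its boundary values, its values in the disc lie in an interval of length $J(\alpha)$.

Finally, let $\mu_i$ be the harmonic measure of the unit circle at $\lambda_i/\rho$, which is a point mass if $|\lambda_i|=\rho$. Take $\mu=\sum_i\mu_i*\nu$, with convolution on the circle. Then $U(z)=\sum_i\int V(\zeta z)\,d\mu_i(\zeta)$, so $\Omega=nJ(\alpha)$ is admissible. $\square$

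Call a SISO system *lossless* if $A$ is stable and $\begin{bmatrix}A&B\\C&D\end{bmatrix}$ is orthogonal. Its transfer function is then $\pm\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$, and

$$
\mathcal O_d^T\mathcal O_d=I-(A^d)^TA^d,\qquad \mathcal R_d\mathcal R_d^T=I-A^d(A^d)^T. \tag{3}
$$

The *Laguerre system* is the lossless cascade of $n$ first-order sections $(\rho,\sqrt{1-\rho^2},\sqrt{1-\rho^2},-\rho)$.

**Lemma 3.2.** *For the Laguerre system and $d\ge n$,*

$$\epsilon_d:=1-\|A^d\|^2\le9\tau n\,e^{-2nJ((d+1)/n)}.$$

*Proof.* The map $x\mapsto C(I-zA)^{-1}x$ is an isometry onto the real span of $(1-\rho z)^{-j}$, $1\le j\le n$, in $H_2$. This space has the orthonormal basis $\sqrt{1-\rho^2}\,(z-\rho)^j/(1-\rho z)^{j+1}$, $0\le j<n$. Its members therefore satisfy $|f(1)|\le\sqrt{\tau n}\,\|f\|_2$. By (3), their first $d$ Taylor coefficients have energy at least $\epsilon_d\|f\|_2^2$.

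Fix $t>0$ and let $E=\{e^{\mathrm i\phi}:|\tan(\phi/2)|\ge t\}$. The relation $(1-z)/(1+z)=2tw/(1-w^2)$ maps the complement of $E$ in the sphere conformally onto $|w|<1$. It sends $1,0,\infty,1/\rho$ to $0,w_0,-w_0,-w_1$, where $w_0=e^{-\operatorname{arsinh}t}$ and $w_1=e^{-\operatorname{arsinh}(\tau t)}$. Put

$$
F(z)=\Bigl(\frac{w-w_0}{1-w_0w}\Bigr)^d\;\frac{w+w_0}{1+w_0w}\;\Bigl(\frac{1+w_1w}{w+w_1}\Bigr)^n.
$$

Let $f$ be the principal part of $F$ at its only pole $1/\rho$. It belongs to the space above.

The function $F-f$ is bounded and analytic off $E$, and it vanishes at infinity. It is therefore the Cauchy integral of its jump across $E$. The jump has modulus at most $2$, because $|F|=1$ on both sides. Thus $F-f$ has $H_2$ norm at most $2$ in the disc. Since $F$ vanishes to order $d$ at zero, $\sqrt{\epsilon_d}\,\|f\|_2\le2$.

For $t\ge1/(\tau n)$, the Cauchy integral also gives

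$$|F(1)-f(1)|\le\tfrac2\pi\operatorname{arsinh}(1/t)\le\sqrt{\tau n}.$$

Hence $\sqrt{\epsilon_d}\,|F(1)|\le3\sqrt{\tau n}$, where $|F(1)|=w_0^{d+1}w_1^{-n}$. This bound also holds for smaller $t$, since then $|F(1)|\le e$. Take the supremum over $t$. $\square$

## 4. Realization from noisy Markov parameters

Assume $\delta_*\ge n+1$. Put $L=\lceil\tau n\rceil$ and $d_i=\min(\delta_i-1,L)$. Define $\Lambda=\min_i\Lambda_i$, where

$$
\Lambda_i=\begin{cases}1,&\delta_i\ge\mathcal T(A_{\varphi(k_i)})+1,\\ e^{-2nJ((\delta_i-1)/n)},&\text{otherwise.}\end{cases}
$$

In this section, $x\lesssim y$ means $x\le(2n\tau\kappa\sigma/\gamma)^cy$ for an absolute constant $c$. We assume that $\varepsilon/\Lambda$ is below a sufficiently large negative power of $2n\tau\kappa\sigma/\gamma$.

For each discrete state, $\bar A=W_o^{1/2}AW_o^{-1/2}$ is a contraction and $\mathcal O_d^T\mathcal O_d\succeq(1-\|\bar A^d\|^2)W_o$. The dual statement holds for $\mathcal R_d$. By Lemma 3.1, the $n$th singular values of $\mathcal O_L$ and $\mathcal R_L$ are at least $s_0=\kappa^{-1/2}(3\tau n)^{-4}$. On segment $i$, those of $\mathcal O_{d_i}$ and $\mathcal R_{d_i}$ are at least $s=s_0\sqrt\Lambda$.

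We also have $\|B\|,\|C\|\le\sqrt\kappa$, $\|A^j\|\le\kappa$, and

$$K:=\sum_{j\ge0}\|A^j\|\le\frac{\kappa L}{1-\|\bar A^L\|}\lesssim1.$$

If $\|\check A-A\|\le1/(2K)$, summing the identity $\check A^j-A^j=\sum_{i<j}\check A^i(\check A-A)A^{j-1-i}$ gives

$$
\sum_j\|\check A^j-A^j\|\le2K^2\|\check A-A\|. \tag{4}
$$

Thus a small error $e$ in a discrete state changes $\mathcal O_\infty$, $\mathcal R_\infty$, and $G$ by $\lesssim e$.

### 4.1. Switch detection

Given $k_i$, find the first $k>k_i$ for which

$$
\|\tilde h(k,k-j)-\tilde h(k-1,k-1-j)\|_F>2\varepsilon\quad\text{for some }0\le j\le\min(L,k-1-k_i). \tag{5}
$$

Inside the segment the noise-free differences vanish, so there is no false alarm. At a switch from $a$ to $b$ they form the block row $[D_b-D_a\;\;(C_b-C_a)\mathcal R_{d_i}(\mathcal P_a)]$, whose norm is at least $s\gamma$. One block has norm at least $s\gamma/\sqrt{L+1}>4\varepsilon$. Hence (5) finds every switch exactly.

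### 4.2. Discrete state estimation

Consider a switch $k=k_i$ from $a$ to $b$, and put $d=d_{i-1}$ and $d'=d_i$. The Hankel matrix across the switch factors as

$$
H=\bigl[h(k+j,k-1-l)\bigr]_{0\le j\le d',\,0\le l\le d}=OR,\qquad O=\mathcal O_{d'+1}(\mathcal P_b),\quad R=\mathcal R_{d+1}(\mathcal P_a).
$$

Let $\hat H=\hat O\hat R$ be a best rank-$n$ approximation of its noisy version. Then $\|\hat H-H\|\le2(L+1)\varepsilon$. A superscript $-$ deletes the last block, and $+$ deletes the first. Set

$$
\begin{aligned}
\hat A_b&=(\hat O^-)^\dagger\hat O^+,&\hat B_b&=(\hat O^-)^\dagger\operatorname{col}\bigl(\tilde h(k+j,k)\bigr)_{j=1}^{d'},\\
\hat A_a&=\hat R^+(\hat R^-)^\dagger,&\hat C_a&=\operatorname{row}\bigl(\tilde h(k-1,k-1-l)\bigr)_{l=1}^{d}(\hat R^-)^\dagger.
\end{aligned} \tag{6}
$$

Let $\hat C_b$ and $\hat B_a$ be the first blocks of $\hat O$ and $\hat R$. Put $\hat D_b=\tilde h(k,k)$ and $\hat D_a=\tilde h(k-1,k-1)$.

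For the analysis, let $T=O^\dagger\hat O$ and $\check R=T\hat R=R+O^\dagger(\hat H-H)$. Then $\|\check R-R\|\lesssim\varepsilon/s$. So $\check R$ has $n$th singular value at least $s/2$, and $T$ is invertible. With $\check O=\hat OT^{-1}$,

$$(\check O-O)\check R=(I-OO^\dagger)(\hat H-H),$$

which gives $\|\check O-O\|\lesssim\varepsilon/s$.

Using $\check O$ and $\check R$ in place of $\hat O$ and $\hat R$ produces $\check{\mathcal P}_a=T\cdot\hat{\mathcal P}_a$ and $\check{\mathcal P}_b=T\cdot\hat{\mathcal P}_b$. In each resulting least-squares problem, the true matrix leaves a residual $\lesssim\varepsilon/s$, and the pseudo-inverse has norm at most $2/s$. Hence $\check{\mathcal P}_a$ and $\check{\mathcal P}_b$ have errors $\lesssim\varepsilon/s^2\lesssim\varepsilon/\Lambda$.

### 4.3. Basis transformation

Store the two estimates from the first switch as $\bar{\mathcal P}_1$ and $\bar{\mathcal P}_2$. At each later switch, the label $a$ is already known. Form

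$$
Q=\mathcal O_L(\bar{\mathcal P}_a)^\dagger\mathcal O_L(\hat{\mathcal P}_a),\qquad (A',B',C',D')=Q\cdot\hat{\mathcal P}_b. \tag{7}
$$

Give this candidate the label of a stored state $j$ if

$$
\bigl\|[(C'-\bar C_j)\mathcal R_L(\bar{\mathcal P}_1)\;\;D'-\bar D_j]\bigr\|<s_0\gamma/2. \tag{8}
$$

If there is no such $j$, store it under a new label.

Suppose that $\bar{\mathcal P}_a=S\cdot\check{\mathcal P}_a^{\rm old}$, where $\check{\mathcal P}_a^{\rm old}$ comes from an earlier switch. Then $Q=S(I+E)T$, where $I+E=\mathcal O_L(\check{\mathcal P}_a^{\rm old})^\dagger\mathcal O_L(\check{\mathcal P}_a)$. By (4), $\|E\|\lesssim\varepsilon/\Lambda$, independently of $S$. The candidate is $S(I+E)\cdot\check{\mathcal P}_b$.

Let $T_1$ be the matrix $T$ of the first switch. As long as the labels are correct, every stored state and candidate has the form $T_1^{-1}\Pi\cdot\check{\mathcal P}$, where $\Pi$ is a product of at most $\sigma$ factors $I+E$. After the similarity $T_1$, all of them have errors $\lesssim\varepsilon/\Lambda$.

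The left side of (8) is invariant under this similarity. Its noise-free value is zero for $j=b$ and at least $s_0\gamma$ otherwise. So the next label is correct too, which completes the induction.

### 4.4. Time complexity and robustness of Algorithm 1

The steps are listed as Algorithm 1 in the Appendix. Test (5) costs $O(NLmp)$ operations. Each switch needs $O(\sigma)$ matrix factorizations and products in dimension $O(L\max(m,p))$. Only lags up to $2L+1$ are read. We have proved the following.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let an SLS in $\mathcal S(\rho,\kappa,\gamma)$ have $\delta_*\ge n+1$, and suppose that*

$$e:=(2n\tau\kappa\sigma/\gamma)^c\,\varepsilon/\Lambda\le1.$$

*Then Algorithm 1 returns $\varphi$ exactly, and $e_{\rm state},e_{\rm basis}\le e$. These bounds do not depend on $N$.*

## 5. A lower bound for discrete state estimation

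The next result applies to any SISO set of discrete states in the class. Only one segment needs to be short.

**Theorem 5.1.** *Consider a SISO SLS in $\mathcal S(\rho,\kappa,\gamma)$ with $n\ge2$ and $\|\Phi(k,\ell)\|\le M$ for all $k\ge\ell$. Suppose that $\mathcal P_j$ is active on exactly one segment, of length $\delta$, and that no discrete state occurs both before and after that segment. There are positive constants $c=c(\rho)$ and $c'=c'(\rho,\kappa,M)$ such that, if*

$$\Delta:=\mathcal T(A_j)-\delta\ge c'\sqrt{n\log n},$$

*then some SLS in $\mathcal S(\rho,2\kappa,\gamma/2)$, with the same $\varphi$ and the same poles, satisfies*

$$
\max_{k,\ell}|h'(k,\ell)-h(k,\ell)|\le e^{-c\Delta^2/n},\qquad \|G_j'-G_j\|_{H_\infty}\ge\frac{\gamma}{20\kappa^3}.
$$

If each discrete state is visited once, the conditions on $\varphi$ and $\Phi$ hold for every $j$, with $M=\kappa^\sigma$.

*Proof.* We change $B_j$ and absorb the change in a time-varying state transformation.

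*Step 1: a lossless completion.* Change the common basis by the square root of the observability Gramian of $\mathcal P_j$. This change has condition number at most $\kappa$. In the new basis, $\mathcal P_j=(A,B,C,D)$ satisfies $A^TA+C^TC=I$ and $W_c\succeq\kappa^{-2}I$.

Choose $B_0$ and $D_0$ so that $(A,B_0,C,D_0)$ is lossless. Let $\Theta(z)=\sum_i\theta_iz^i$ be its transfer function, and put $\Theta_r(z)=\sum_{i\le r}\theta_iz^i$. Since $(A,B)$ is controllable, some real polynomial $\Psi$ in $A$ satisfies $\Psi B=B_0$. Then $\Psi W_c\Psi^T=I$, so $\|\Psi\|\le\kappa$.

For any vector $v$, put $X_r=\sum_{i=0}^{r-1}A^iv(A^iB_0)^T$. The relations $A^TA=I-C^TC$, $A^TB_0=-C^TD_0$, and $B_0^TB_0=1-D_0^2$ give

$$
X_{r+1}A-AX_r=-\Theta_r(A)vC,\qquad X_{r+1}B_0=v-D_0\Theta_r(A)v. \tag{9}
$$

By (3), also $\|CX_r\|\le\|\mathcal O_rv\|$. We will make $\Theta_r(A)v$ small by averaging over $r$.

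*Step 2: a scalar estimate.* Let $\phi_0$ maximize $\mathcal T_A$. Put $z_0=e^{\mathrm i\phi_0}$ and $S(\phi)=\sin^2((\phi-\phi_0)/2)$. For $\zeta=e^{-u+\mathrm i\phi}$ with $0\le u\le1$,

$$
\log|\Theta(\zeta)|\le-\frac{1-|\zeta|^2}2\sum_i\frac{1-|\lambda_i|^2}{|1-\bar\lambda_i\zeta|^2}\le-u\mathcal T(A)+K_1n\bigl(uS(\phi)+u^2\bigr). \tag{10}
$$

The first inequality is $\log x\le x-1$ applied to the squared modulus of each factor. The second follows from Taylor's theorem and $\mathcal T_A'(\phi_0)=0$. Since $|1-\bar\lambda_i\zeta|\ge1-\rho$, the constant $K_1$ depends only on $\rho$. We take $K_1\ge\tau$.

Put $q=\lfloor\Delta/3\rfloor$ and $g(z)=((1+z)/2)^q=\sum_{i=0}^qg_iz^i$. The identity

$$\bigl|(1+e^{u+\mathrm ix})/2\bigr|^2=e^u\bigl(1+\sinh^2(u/2)-\sin^2(x/2)\bigr)$$

gives $|g(e^{u+\mathrm ix})|\le\exp\bigl(qu-\frac q2\sin^2\frac x2\bigr)$ for $0\le u\le1$. The triangle inequality for chords then gives $|g(z/z_0)g(z/\zeta)|\le e^{qu-qS(\phi)/4}$ for $|z|=1$.

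Choose $u=q/(4K_1n)$. On multiplying by the bound from (10), the terms in $S(\phi)$ cancel. Since $\Delta\ge3q$, we obtain

$$
|\Theta(\zeta)g(z/z_0)g(z/\zeta)|\,e^{u(\delta+q)}\le\beta:=e^{-3q^2/(16K_1n)},\qquad |z|=1,\quad|\zeta|=e^{-u}. \tag{11}
$$

*Step 3: averaging.* Take $v=g(A/z_0)B_0$. For $0\le k\le\delta$, put

$$X(k)=\sum_ig_iX_{k+i},\qquad y_k=\sum_ig_i\Theta_{k+i}(A)v.$$

Each $X_r$ is $g(A/z_0)$ times a finite Gramian of $(A,B_0)$, so $\|X(k)\|\le1$. Cauchy's formula gives, for $|z|=1$,

$$
\sum_ig_i\Theta_{k+i}(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=e^{-u}}\Theta(\zeta)\,\frac{(z/\zeta)^kg(z/\zeta)}{1-\zeta/z}\,\frac{d\zeta}\zeta.
$$

Multiply by $g(z/z_0)$ and apply (11) and von Neumann's inequality. This yields $\|y_k\|\le2\beta/u$.

Next write $\Theta(\zeta)g(\bar z_0/\zeta)=\sum_{l\ge-q}c_l\zeta^l$. For $l\ge1$ we have $c_l=CA^{l-1}v$. Since $\Theta$ and $g$ have real coefficients, (11) with $z=z_0$ gives $|c_l|\le\beta$ for $l\le\delta+q$. Therefore $\|CX(k)\|\le\sqrt{\delta+q}\,\beta$.

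At $\zeta=\bar z_0$ the full series has modulus one. For $c'$ large enough, it follows that

$$|C(I-\bar z_0A)^{-1}v|\ge1-(q+1)\beta\ge4/5.$$

Replace $v$ by its real or imaginary part, chosen so that the left side is at least $2/5$. Take the same part of $X(k)$, $y_k$, and $g(A/z_0)$, and call the last one $Z$. All upper bounds persist, and $v=ZB_0$ with $\|Z\|\le1$.

*Step 4: the second system.* Put $\eta=\gamma/(8\kappa^3)$, $B'=B+\eta v$, and $T(k)=I+\eta X(k)\Psi$. Here $k$ counts time from the start of the segment. Since $\Psi$ commutes with $A$, (9) gives

$$
\begin{aligned}
T(k+1)A-AT(k)&=-\eta y_kC\Psi,\\
T(k+1)B-B'&=-\eta D_0y_k,\\
CT(k)-C&=\eta CX(k)\Psi.
\end{aligned} \tag{12}
$$

Each right side is $O(n\beta)$. Here and below, constants depend only on $\rho$, $\kappa$, and $M$.

Extend $T(k)$ by $T(0)$ before the segment and by $T(\delta)$ after it. Transforming the state by $T(k)$ leaves all Markov parameters unchanged. Outside the segment, the transformed system has discrete states $T(0)\cdot\mathcal P_a$ and $T(\delta)\cdot\mathcal P_b$. These are well defined because no state occurs on both sides. Keep them, and use $(A,B',C,D)$ on the segment.

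By (12), this last replacement changes at most $\delta+2$ factors of any Markov parameter, each by $O(n\beta)$. Replace the factors one at a time, in chronological order. The products on either side of the replaced factor are bounded in terms of $M$ and $\kappa$. Hence $|h'-h|=O(n^2\beta)$. Since $q\ge\Delta/6$, this is at most $e^{-c\Delta^2/n}$ for $c=1/(400K_1)$ and $c'$ large enough. The transfer function of state $j$ changes by at least $2\eta/5=\gamma/(20\kappa^3)$.

Finally, return to the original basis. There, $T(0)$, $T(\delta)$, and $I+\eta Z\Psi$ are within $\gamma/(8\kappa)$ of $I$. The last matrix commutes with $A$ and maps $B$ to $B'$. So all new Gramians lie between $(2\kappa)^{-1}I$ and $2\kappa I$. Each $C_a$ moves by at most $\gamma/7$, so the separation remains at least $\gamma/2$. $\square$

Small Hankel singular values of the record do not explain this obstruction. Suppose that both neighbouring segments are long enough for their finite Gramians to exceed $(2\kappa)^{-1}I$. The identity $W_c=\mathcal R_i\mathcal R_i^T+A^iW_c(A^i)^T$ and its dual then apply at each time in the short segment. They show that the full Hankel matrix of the record at that time has $n$th singular value at least $1/(2\kappa^3)$.

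## 6. Lower bounds for the basis transformation

Let $(A,B,C)$ come from the Laguerre system. For $d\ge n$, choose unit vectors $v$ and $w$ with $A^dv=\|A^d\|w$ and $(A^T)^dw=\|A^d\|v$. By (3),

$$
\|\mathcal O_dv\|^2=\|\mathcal R_d^Tw\|^2=\epsilon_d. \tag{13}
$$

### 6.1. Short segments

Take $d=\delta$. Let $\mathcal P_j=(A,B,C,j)$ for odd $j$ and $\mathcal P_j=(A^T,C^T,B^T,j)$ for even $j$. Let $\varphi$ visit $1,\dots,\sigma$ for $\delta$ samples each. If $4$ divides $\sigma$, this cycle may be repeated any number of times.

Put $F=I-2ww^T$. Define a second SLS by $\mathcal P_j'=F\cdot\mathcal P_j$ for $j\equiv2,3\pmod4$ and $\mathcal P_j'=\mathcal P_j$ otherwise. Its Markov parameters are obtained from those of the first by inserting $F$ at every switch from an odd to an even label.

Between two consecutive such switches, the transition matrix is $Y=A^\delta(A^T)^\delta$. It is a symmetric contraction with eigenvector $w$, so it commutes with $F$. A Markov parameter that crosses $r\ge1$ such switches therefore has the forms

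$$h=x_1^TY^{r-1}x_2,\qquad h'=x_1^TF^rY^{r-1}x_2.$$

Each of $x_1$ and $x_2$ equals $A^iB$ or $A^\delta(A^T)^iC^T$ for some $i<\delta$. By (13), $|w^Tx_1|$ and $|w^Tx_2|$ are at most $\sqrt{\epsilon_\delta}$. Thus $|h-h'|\le2\epsilon_\delta$.

On the other hand, $\Gamma_{21}-\Gamma_{21}'=2\mathcal O_\infty(\mathcal P_2)ww^T\mathcal R_\infty(\mathcal P_1)$ has norm $2$. Lemma 3.2 gives the following result.

**Theorem 6.1.** *For every $\sigma\ge2$ and $\delta\ge n$, there are two SISO SLSs in $\mathcal S(\rho,1,1)$ with the same $\varphi$, the same transfer functions $G_j$, and all segments of length $\delta$, such that*

$$
\max_{k,\ell}|h-h'|\le18\tau n\,e^{-2nJ((\delta+1)/n)},\qquad\|\Gamma_{21}-\Gamma_{21}'\|=2.
$$

*If $4$ divides $\sigma$, every discrete state may be visited arbitrarily often.*

### 6.2. Short lags

Now take $\mathcal P_j=(A,B,C,j)$ for $j=1,2$. Put $\mathcal P_1'=\mathcal P_1$ and $\mathcal P_2'=Q\cdot\mathcal P_2$, where $Q=I+vw^T/4$. Both $Q-I$ and $Q^{-1}-I$ are multiples of $vw^T$, with coefficients of modulus at most $1/3$.

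If $\delta_*\ge2d$, a parameter of lag at most $2d$ crosses at most one switch. It therefore changes by at most $\frac13|CA^iv|\,|w^TA^lB|$, where $i+l<2d$. One of $i$ and $l$ is below $d$, so (13) bounds the change by $\sqrt{\epsilon_d}/3$. We obtain the following.

**Theorem 6.2.** *Let $d\ge n$. For every $\varphi$ with $\sigma=2$ and $\delta_*\ge2d$, there are two SISO SLSs in $\mathcal S(\rho,2,1)$ with $\|\Gamma_{12}-\Gamma_{12}'\|=1/4$ whose Markov parameters of lag at most $2d$ differ by at most $\sqrt{\tau n}\,e^{-nJ((d+1)/n)}$.*

The examples of this section have distinct $D_j$ and no poles at zero, so they satisfy Assumptions 6.1 and 7.1 of [1]. Its unimodality condition, Assumption 4.1, holds after multiplying the $A_j$ by distinct numbers just below one. On a finite record, this changes $\kappa$ and the bounds arbitrarily little. We do not verify Assumption 5.1 of [1], which is used there only for one switch detector.

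## 7. From dwell times to noise margins

We now combine the preceding sections.

**Theorem 7.1.** *Fix $\rho$, $\kappa$, $\gamma$, $\sigma\ge2$, and the numbers of inputs and outputs. There are positive constants $c_1,c_2,c_3$ such that the following hold for $n\ge2$.*

*(a) Suppose that every segment of an SLS in $\mathcal S(\rho,\kappa,\gamma)$ satisfies $\delta_i\ge\mathcal T(A_{\varphi(k_i)})+1$, and that $\varepsilon\le n^{-c_1}$. Then Algorithm 1 returns $\varphi$ exactly, with $e_{\rm state},e_{\rm basis}\le n^{c_1}\varepsilon$.*

*(b) Take any SISO SLS in this class that visits each discrete state once. Suppose that one segment has length $\mathcal T(A_j)-\Delta$, where $j$ is its label and $\Delta\ge c_2\sqrt{n\log n}$. At $\varepsilon=e^{-c_3\Delta^2/n}$, every estimator has $e_{\rm state}\ge\gamma/(40\kappa^3)$ for some admissible data from this SLS or from one other SLS in $\mathcal S(\rho,2\kappa,\gamma/2)$. This holds even if $\varphi$ and all poles are given.*

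*(c) For $\delta\ge n+1$,*

$$
n^{-c_1}e^{-2nJ((\delta-1)/n)}\le\varepsilon^*(n,\delta)\le9\tau n\,e^{-2nJ((\delta+1)/n)}.
$$

*In particular, if $n\to\infty$ and $\delta/n\to\alpha>1$, then $-n^{-1}\log\varepsilon^*(n,\delta)\to2J(\alpha)$.*

*Proof.* Part (a) and the left inequality in (c) follow from Theorem 4.1, since $J$ is nonincreasing.

For the other bounds, give the estimator the average of the Markov parameters of the two systems in Theorem 5.1 or 6.1. These data are admissible for both systems. By the triangle inequality, the error for one of them is at least half their distance. For several inputs or outputs, pad the example of Theorem 6.1 with zeros. The limit follows from the continuity of $J$. $\square$

The choice $\delta=13n+2$ meets all dwell-time conditions of [1], and $J(13)>0$ exactly when $\rho>6/7$. The Hankel matrices of [1] contain lags up to $4n$. Theorem 6.2 applies to them with $d=2n$, and $J(2)>0$ exactly when $\rho>1/3$. This proves the two consequences stated in Section 1.2.

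## 8. Numerical example

Table 1 evaluates (2). Each entry is $20\log_{10}e^{2J(\alpha)}$, the asymptotic worst-case loss of noise margin when $n$ increases by one.

**Table 1.** Loss of noise margin in dB per state.

| $\rho$ | Threshold $\tau n$ | $\delta=2n$ | $\delta=9n$ | $\delta=13n$ |
|---|---|---|---|---|
| 0.80 | $9n$ | 21.7 | 0 | 0 |
| 0.90 | $19n$ | 34.6 | 8.7 | 3.4 |
| 0.95 | $39n$ | 47.1 | 20.4 | 14.3 |

The positions of the poles matter as well as their moduli. Let $n=20$ and $\rho=0.9$. If all poles equal $\rho$, then $\mathcal T(A)=380$. If they are the roots of $z^n=\rho^n$, then $\mathcal T(A)=n(1+\rho^n)/(1-\rho^n)\approx25.5$. Both pole sets have lossless realizations, whose Hankel singular values all equal one.

## 9. Conclusions

For well-conditioned and separated discrete states, a dwell time of one sample beyond the peak group delay permits realization under inverse-polynomial noise. For SISO discrete states, it is necessary up to $O(\sqrt{n\log n})$ if all switching sequences are to be handled. Below the worst-case delay $\tau n$, the noise margin for the whole model decays at the exact rate $2J$.

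Particular switching sequences and multi-input/multi-output discrete states may allow shorter segments. The exact exponent for recovering the transfer functions alone, without a common basis, remains open.

## Appendix: Pseudo code

**Algorithm 1. Realization across switches**

**Inputs:** $\tilde h$, $n$, $\rho$, $\kappa$, $\gamma$, $\varepsilon$.

1. Starting from $k_0=1$, locate the switches by (5).
2. At each switch, factor a best rank-$n$ approximation of the noisy Hankel matrix and compute the two estimates of Section 4.2.
3. Store the estimates from the first switch.
4. At each later switch, form the candidate (7). Label it by (8), or store it if no label fits.

**Outputs:** $\varphi$ and $\bar{\mathcal P}_1,\dots,\bar{\mathcal P}_\sigma$.
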